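# Concavity across market structures in a bilevel strategic pricing model

Claude

*Autonomous unpublished manuscript*

**Abstract** A firm sets fares on the legs of a network whose customers have a continuously distributed value of time. For the uniform distribution, Marcotte, Savard and Zhu showed that the revenue is concave within each market structure. Their method may require exponentially many concave programs, even for one origin-destination pair served by $n$ listed paths of distinct durations. For such a market, we show that the revenue becomes concave on the whole fare space once an explicit correction is added. If the density is piecewise constant with $q$ jumps, optimal fares follow from at most $n^{q+2r}$ convex quadratic programs, where $r$ counts the convex corners in the plot of competitors' fares against durations. If the density is uniform and that plot is concave and nondecreasing, $n$ programs suffice. The dependence on $r$ is necessary: the uniform case is NP-hard, and its running time needs an exponent linear in $r$ under the Exponential Time Hypothesis. For every density of bounded variation and every $r$, we also give an additive approximation scheme.

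**Keywords:** Pricing, Revenue management, Bilevel programming, Product differentiation, Computational complexity

## 1. Introduction

An airline or a toll road operator that prices individual legs cannot choose the prices of its products independently, since one leg enters several itineraries. When customers differ in their value of time (VOT), a change in one fare can drive some itineraries out of the market and bring others in. The resulting revenue is neither smooth nor concave.

Marcotte, Savard and Zhu (2009) analyzed this situation in an extension of the taxation model of Labbé, Marcotte and Savard (1998). They characterized the *market structure* induced by a fare vector, that is, the paths that are competitive. For a uniform VOT, they proved that the revenue is a concave quadratic function on each region where this structure is fixed. The optimum is then found by solving one program per region, and a market with $n$ paths can have $2^{n-1}$ regions. Marcotte, Savard and Schoeb (2013) later obtained near-optimal solutions by alternating combinatorial and local phases. For a related pricing model, Jacquet et al. (2024) search locally through a similar complex of regions. We know of no earlier polynomial bound on the number of programs when the number of legs is arbitrary.

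This paper identifies the boundaries between regions that can destroy concavity, and merges the regions across all the others. Consider one origin-destination pair with $n$ paths of distinct durations, and plot the fare owed to competitors on each path against its duration. A path is a *corner* if its point lies strictly below the chord joining its two neighbours; a similar test applies to the slowest and fastest paths. Let $r$ be the number of corners. Our main result, Theorem 4.1, writes the revenue as a concave function minus an explicit correction, for every density of bounded variation. It leads to the following picture.

- If the density is piecewise constant with $q$ jumps, at most $n^{q+2r}$ convex quadratic programs yield exact optimal fares. The running time is polynomial for fixed $q$ and $r$, whatever the number of legs and the way paths share them.
- If the density is uniform and competitors' fares are a concave nondecreasing function of duration, $n$ programs suffice. This covers toll networks where the leader collects all charges, and the airline example of Marcotte, Savard and Zhu.
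- For every density of bounded variation and every $r$, at most $n^{6m}$ concave programs give an explicit additive error of order $1/m^2$. On toll networks with a free path and a fixed density, we obtain a relative error of that order.
- For a uniform density and fixed $r$, with the fastest path among the corners, the worst-case number of concave pieces is $\Theta(n^{2r-1})$. With $r$ unrestricted the problem is NP-hard, and the Exponential Time Hypothesis (ETH) forces an exponent linear in $r$.

All running times refer to an explicit list of paths, as is natural for itineraries with few legs. When paths are given implicitly, pricing is NP-hard already for a single customer (Roch, Savard and Marcotte 2005).

Two of our tools come from the theory of screening. One is to write revenue in terms of the customers' indirect utility (Mussa and Rosen 1978, Rochet and Choné 1998; see McCann and Zhang 2019 for concavity in that variable). The other is to split it into successive upgrades (Johnson and Myatt 2006). In that literature products are priced separately, so the indirect utility can serve as the decision variable. Under leg pricing, the attainable indirect utilities need not form a convex set. The new step is a monotonicity property which makes a convex relaxation of this set exact.

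Section 2 states the model, and Section 3 describes all market structures by one formula. The main theorem is proved in Section 4 and turned into algorithms in Section 5. Section 6 contains the lower bounds, and Section 7 treats the airline example.

## 2. A pricing model with differentiated paths

In the Montreal–Shanghai example of Marcotte, Savard and Zhu (2009), the leader sets two leg fares $T_{MV}$ and $T_{VS}$. A traveller with VOT $\alpha$ chooses among three flights whose generalized costs are
$$1320+36\alpha,\qquad 720+T_{MV}+26\alpha,\qquad T_{MV}+T_{VS}+18\alpha .$$
The amounts 1320 and 720 go to competitors, and $\alpha$ is uniform on $[0,90]$.

In general, we consider one origin-destination pair with unit demand and $n\ge2$ paths. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $A_1$, $\ T\in\mathbb R^{A_1}$ | the leader's legs and their fares |
| $\tau_k(T)$ | sum of the leader's fares on path $k$ |
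| $c_k\ge0$ | sum of the competitors' fares on path $k$ |
| $D_k(T)=c_k+\tau_k(T)$ | total fare of path $k$ |
| $G_k\ge 0$ | duration of path $k$ |
| $\psi$ | density of the VOT on $[0,\bar\alpha]$ |
| $\bar F(\alpha)=\int_\alpha^{\bar\alpha}\psi$ | share of customers with VOT above $\alpha$ |

Customer $\alpha$ takes a path $k(T,\alpha)$ that attains
$$\phi(T,\alpha)=\min_k\{D_k(T)+\alpha G_k\}.$$
The leader solves
$$f^*=\max_{T\in\mathcal T}f(T),\qquad f(T)=\int_0^{\bar\alpha}\tau_{k(T,\alpha)}(T)\,\psi(\alpha)\,d\alpha. \tag{1}$$

**Assumption A**

(i) $G_1>G_2>\dots>G_n$.

(ii) The density $\psi$ has bounded variation. We use its version that is right-continuous on $[0,\bar\alpha)$ and left-continuous at $\bar\alpha$.

(iii) The set $\mathcal T$ of feasible fares is a nonempty polytope.

This assumption is in force throughout. Item (i) is also made in the original model. It ensures that ties occur for only finitely many values of $\alpha$.

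Item (iii) covers the usual case where the only constraint is $T\ge0$ and some path $p$ avoids the leader's legs. Indeed, capping every fare at $c_p+\bar\alpha G_p$ leaves $\phi$ unchanged, and $\phi$ determines $f$ by Theorem 3.1 below.

We shall twice use the following *single-crossing property*. If path $p$ is optimal for a VOT $a\ge0$ and path $k$ is optimal for $a'>a$, then $D_k\ge D_p$. Adding the two optimality inequalities gives $G_k\le G_p$, and then $D_k\ge D_p+a(G_p-G_k)\ge D_p$.

**Definition 2.1** *For $1\le k<n$, let*
$$g_k=G_k-G_{k+1},\qquad s_k=\frac{c_k-c_{k+1}}{g_k}.$$
*Set $s_0=0$, $s_n=-\bar\alpha$ and $\kappa_k=s_{k-1}-s_k$ for $1\le k\le n$. Path $k$ is a* corner *if $\kappa_k>0$. We write $X$ for the set of corners and $r=|X|$.*

Since $\sum_k\kappa_k=\bar\alpha$, there is always a corner. If $c_k$ is a concave nondecreasing function of $G_k$, then $0\le s_1\le\dots\le s_{n-1}$ and $X=\{n\}$. Once the numbers $c_k$, $G_k$ and $\bar\alpha$ are given, the corners do not depend on how the paths share the leader's legs.

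## 3. The lower level problem and its effective fares

Following Marcotte, Savard and Zhu, a path is *dominated*, *weakly undominated* or *strongly undominated* according as it is optimal for no value of $\alpha\in[0,\bar\alpha]$, for exactly one, or for an interval of positive length. To treat all cases together, we lower the fare of each dominated path until it becomes competitive.

**Definition 3.1** *For $\gamma\in[G_n,G_1]$, let*
$$\hat u(T,\gamma)=\max_{0\le\alpha\le\bar\alpha}\{\phi(T,\alpha)-\alpha\gamma\}.$$
*The* effective fare *of path $k$ is $u_k(T)=\hat u(T,G_k)$.*

For $v\in\mathbb R^n$, put $\beta_0(v)=0$, $\beta_n(v)=\bar\alpha$ and
$$\beta_k(v)=\frac{v_{k+1}-v_k}{g_k}\qquad(1\le k<n).$$
Let $U$ be the polyhedron $\{v:\beta_0(v)\le\beta_1(v)\le\dots\le\beta_n(v)\}$.

**Theorem 3.1** *Fix $T$, and write $u=u(T)$ and $\beta_k=\beta_k(u)$.*

*(i) The vector $u$ is the componentwise greatest element of $\{v\in U:v\le D(T)\}$.*

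*(ii) Path $k$ is dominated if and only if $u_k<D_k(T)$. It is strongly undominated if and only if $\beta_{k-1}<\beta_k$. Its flow is $\bar F(\beta_{k-1})-\bar F(\beta_k)$.*

*(iii) For $a\in[0,\bar\alpha]$,*
$$\phi(T,a)=u_1+aG_1-\sum_{k<n}g_k(a-\beta_k)^+, \tag{2}$$
*and*
$$f(T)=u_1-c_1+\sum_{k<n}g_k(\beta_k+s_k)\bar F(\beta_k). \tag{3}$$

*(iv) Each function $\hat u(\cdot,\gamma)$ is the minimum of at most $n^2$ explicit affine functions. For $u_k$, their number is $k(n+1-k)$.*

**Proof.** The function $\phi(T,\cdot)$ is concave and piecewise affine, with slopes among the $G_k$. Hence there are numbers $0=b_0\le b_1\le\dots\le b_n=\bar\alpha$ such that its slope on $(b_{k-1},b_k)$ is $G_k$. The maximum defining $u_k$ is attained on $[b_{k-1},b_k]$. For $k<n$, this gives
$$u_k=\phi(T,b_k)-b_kG_k,\qquad u_{k+1}=\phi(T,b_k)-b_kG_{k+1}.$$
Therefore $\beta_k=b_k$ and $u\in U$.

(i) The inequality $\phi(T,\alpha)\le D_k(T)+\alpha G_k$ gives $u_k\le D_k(T)$. Now let $v\in U$ satisfy $v\le D(T)$, and take $\alpha=\beta_k(v)$. The difference
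$$(v_{j+1}+\alpha G_{j+1})-(v_j+\alpha G_j)=g_j(\beta_j(v)-\alpha)$$
is nonpositive for $j<k$ and nonnegative for $j\ge k$. Thus
$$v_k+\alpha G_k=\min_j\{v_j+\alpha G_j\}\le\phi(T,\alpha),$$
and $v_k\le u_k$.

(ii) Equality $u_k=D_k(T)$ means that the cost line of path $k$ touches $\phi(T,\cdot)$. As the durations are distinct, the two agree on an interval of positive length exactly when $b_{k-1}<b_k$. That interval is then $[b_{k-1},b_k]$.

(iii) Formula (2) follows from $u_1=\phi(T,0)$ and the description of the slopes. A path with positive flow satisfies $\tau_k(T)=u_k-c_k$, so
$$f(T)=\sum_k(u_k-c_k)\bigl(\bar F(\beta_{k-1})-\bar F(\beta_k)\bigr).$$
Summation by parts gives (3).

(iv) We have $z\le\hat u(T,\gamma)$ if and only if some $\alpha\in[0,\bar\alpha]$ satisfies $z\le D_p+\alpha(G_p-\gamma)$ for all $p$. Eliminate $\alpha$ by comparing each of its lower bounds with each of its upper bounds. This shows that $\hat u(T,\gamma)$ is the minimum of the functions
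$$D_j\quad(G_j\le\gamma),\qquad D_i+\bar\alpha(G_i-\gamma)\quad(G_i>\gamma),$$
$$\frac{(\gamma-G_j)D_i+(G_i-\gamma)D_j}{G_i-G_j}\quad(G_i>\gamma>G_j).$$
There are at most $n+n^2/4\le n^2$ of them. For $\gamma=G_k$ there are $n+(k-1)(n-k)=k(n+1-k)$. $\square$

The breakpoints $\beta_k(u(T))$ are thus continuous piecewise affine functions of $T$. It follows that the flows are globally Lipschitz and have one-sided derivatives in every direction, however many paths are weakly undominated.

## 4. Concavity analysis of the revenue

There are two obstacles to the concavity of (3). Its summands need not be concave in $\beta_k$, and the expression need not increase with the concave functions $u_k$. We remove the first by means of a measure on the VOT range. The second will turn out to arise only at corners.

**Definition 4.1** *A* corrector *is a finite nonnegative measure $\nu$ on $(0,\bar\alpha)$ such that, as measures on that interval,*
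$$\nu+2\psi(\alpha)\,d\alpha+(\alpha+s_k)\,d\psi\ \ge\ 0\qquad(1\le k<n). \tag{4}$$
*Its total mass is denoted by $|\nu|$.*

A corrector always exists, for instance $(\bar\alpha+\max_{1\le k<n}|s_k|)\,|d\psi|$. One may take $\nu=0$ in each of the following cases:

1. $\psi$ is uniform on $[0,\bar\alpha]$;
2. $\psi$ is nondecreasing and $s_1,\dots,s_{n-1}\ge0$;
3. $c=0$ and $\alpha^2\psi(\alpha)$ is nondecreasing.

If $\psi$ is piecewise constant with $q$ jumps in $(0,\bar\alpha)$, the first corrector mentioned above consists of $q$ atoms.

Fix a corrector $\nu$, let $M_k=\kappa_k^+\sup\psi$, and define the correction
$$P(T)=\int\phi(T,a)\,d\nu(a)+\sum_{k\in X}M_ku_k(T). \tag{5}$$
For $\beta\in[0,\bar\alpha]$ and $v\in U$, let
$$\rho_k(\beta)=(\beta+s_k)\bar F(\beta)-\int(a-\beta)^+d\nu(a),$$
$$H(v)=(1+|\nu|)v_1-c_1+G_1\!\int\! a\,d\nu(a)+\sum_{k<n}g_k\,\rho_k(\beta_k(v))+\sum_{k\in X}M_kv_k .$$

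**Theorem 4.1** *Under Assumption A, for every corrector $\nu$, the function $H$ is concave and componentwise nondecreasing on $U$. Moreover, for every $T$,*
$$f(T)+P(T)=\max\{H(v):v\in U,\ v\le D(T)\}. \tag{6}$$
*In particular, $f+P$ is concave on the whole of $\mathbb R^{A_1}$.*

**Proof.** For $0\le k\le n$ and $\beta\in[0,\bar\alpha]$, set
$$y_k(\beta)=\bar F(\beta)-(\beta+s_k)\psi(\beta)+\nu((\beta,\bar\alpha)).$$
The definitions of $s_0$, $s_n$ and $\kappa_k$ give
$$y_0(0)=1+|\nu|,\qquad y_n(\bar\alpha)=0,\qquad y_{k-1}(\beta)-y_k(\beta)=-\kappa_k\psi(\beta). \tag{7}$$

- CONCAVITY

Let $1\le k<n$. The function $\rho_k$ is Lipschitz, with derivative $y_k$ almost everywhere. On $(0,\bar\alpha)$, the measure $-dy_k$ is the left side of (4). Since $y_k$ is right-continuous on $[0,\bar\alpha)$ and left-continuous at $\bar\alpha$, it is nonincreasing on $[0,\bar\alpha]$. Hence $\rho_k$ is concave, with supergradient $y_k(\beta)$ at every point $\beta$. Each $\beta_k(v)$ is linear in $v$, so $H$ is concave.

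- MONOTONICITY

Let $v,w\in U$, and write $\beta_k=\beta_k(v)$. The supergradient inequalities and the first two identities in (7) yield
$$H(w)-H(v)\le\sum_{k=1}^n\xi_k(w_k-v_k),\qquad \xi_k=y_{k-1}(\beta_{k-1})-y_k(\beta_k)+M_k .$$
For $k<n$, we have $y_k(\beta_k)\le y_k(\beta_{k-1})$, and so
$$\xi_k\ge y_{k-1}(\beta_{k-1})-y_k(\beta_{k-1})+M_k=M_k-\kappa_k\psi(\beta_{k-1})\ge0 .$$
For $k=n$, we have $y_{n-1}(\beta_{n-1})\ge y_{n-1}(\bar\alpha)$, and so $\xi_n\ge M_n-\kappa_n\psi(\bar\alpha)\ge0$. Thus $w\le v$ implies $H(w)\le H(v)$.

- EXACTNESS

Formulas (2) and (3) give $f(T)+P(T)=H(u(T))$. By Theorem 3.1(i) and monotonicity, $u(T)$ attains the maximum in (6). Finally, the set $\{(T,v):v\in U,\ v\le D(T)\}$ is convex and $H$ is concave, so this maximum is a concave function of $T$. $\square$

In the uniform case, the role of the corners can be read from an identity. Let
$$\Phi(T)=\frac1{\bar\alpha}\int_0^{\bar\alpha}\phi(T,\alpha)\,d\alpha .$$

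**Corollary 4.1** *If $\psi$ is uniform, then $\Phi$ is concave and differentiable, and*
$$f(T)=2\Phi(T)-\frac1{\bar\alpha}\sum_{k=1}^n\kappa_ku_k(T)-c_n-\bar\alpha G_n. \tag{8}$$

**Proof.** The functions $\phi(\cdot,\alpha)$ are concave and uniformly Lipschitz. At any given $T$, all but finitely many of them are differentiable. The first claim follows by dominated convergence.

Integrating (2) gives
$$2\Phi=2u_1+\bar\alpha G_1-\frac1{\bar\alpha}\sum_{k<n}g_k(\bar\alpha-\beta_k)^2 .$$
Subtracting this from (3), with $\bar F(\beta)=1-\beta/\bar\alpha$, we obtain
$$f-2\Phi=-u_1-c_1-\bar\alpha G_1+\frac1{\bar\alpha}\sum_{k<n}g_k(\bar\alpha-\beta_k)(\bar\alpha+s_k).$$
Substitute $g_k\beta_k=u_{k+1}-u_k$ and collect terms to get (8). $\square$

## 5. A global optimization strategy

Suppose that $\nu$ consists of $q$ atoms. By Theorem 3.1(iv), $P$ is the minimum of an explicit family $\mathcal L$ of at most
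$$N=n^q\prod_{k\in X}k(n+1-k)\ \le\ n^{q+2r}$$
affine functions. If $n\in X$, then $N\le n^{q+2r-1}$. We enumerate these functions, as is standard for a difference of concave functions with a polyhedral part (Pham Dinh and Le Thi 1997). For an affine function $\ell$, consider the concave program
$$\max\{H(v)-\ell(T):\ T\in\mathcal T,\ v\in U,\ v\le D(T)\}. \tag{9}$$

**Theorem 5.1** *Suppose that there is a corrector consisting of $q\ge0$ atoms.*

*(i) The fare space is covered by at most $N$ polyhedra, on each of which $f$ is concave.*

*(ii) The best of the programs (9), for $\ell\in\mathcal L$, has value $f^*$, and its solutions give optimal fares.*

*(iii) The local maxima of $f$ on $\mathcal T$ take at most $N$ distinct values.*

*(iv) If $\psi$ is piecewise constant with $q$ jumps and the data are rational, exact optimal fares are computed in time $N$ times a polynomial in the input length.*

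**Proof.** Let $f_\ell=f+P-\ell$. By Theorem 4.1 each $f_\ell$ is concave, and $f=\max_{\ell\in\mathcal L}f_\ell$.

(i) We have $f=f_\ell$ on the polyhedron $\{T:\ell(T)\le\ell'(T)\text{ for all }\ell'\in\mathcal L\}$. These polyhedra cover the space.

(ii) By (6), program (9) maximizes $f_\ell$ over $\mathcal T$. It remains to exchange the maxima over $\ell$ and $T$.

(iii) Let $T$ be a local maximum of $f$, and choose $\ell$ with $f_\ell(T)=f(T)$. Since $f_\ell\le f$, the point $T$ is a local maximum of $f_\ell$, hence a global one.

(iv) Let $0=a_0<a_1<\dots<a_{q+1}=\bar\alpha$ delimit the intervals where $\psi$ is constant, and use the explicit corrector given after Definition 4.1. On each interval, $\rho_k$ is a concave quadratic. Write
$$\beta_k(v)=\sum_jz_{kj},\qquad 0\le z_{kj}\le a_j-a_{j-1},$$
and replace $\rho_k(\beta_k(v))$ by
$$\rho_k(0)+\sum_j\bigl[\rho_k(a_{j-1}+z_{kj})-\rho_k(a_{j-1})\bigr].$$
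As $y_k$ is nonincreasing, this expression is maximized by filling the intervals from the left, and it then equals $\rho_k(\beta_k(v))$. Thus (9) is a rational convex quadratic program of polynomial size. Such programs are solvable exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1979). $\square$

**Corollary 5.1** *Suppose that $c_k$ is a concave nondecreasing function of $G_k$, and that $\psi$ is nondecreasing on $[0,\bar\alpha]$, for instance uniform. Then $f$ is concave on each of the $n$ polyhedra where a given path is optimal for the customer $\bar\alpha$, and $n$ concave programs solve (1).*

**Proof.** Here $X=\{n\}$ and we may take $\nu=0$. Moreover, $u_n(T)=\phi(T,\bar\alpha)-\bar\alpha G_n$. $\square$

Under these hypotheses, the only discrete decision is the path of the customer with the highest VOT.

When there are many corners, or when $\nu$ is not finitely supported, we approximate $P$ and leave $f+P$ intact.

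**Theorem 5.2** *Let $m\ge1$ be an integer.*

*(i) For every corrector $\nu$, at most $n^{6m}$ programs of the form (9) yield fares $T'\in\mathcal T$ with*
$$f(T')\ge f^*-\frac{\bigl(|\nu|+\sum_kM_k\bigr)\,\bar\alpha\,(G_1-G_n)}{4m^2}.$$

*(ii) Suppose that $c=0$, that some path avoids the leader's legs, and that the only restriction on fares is $T\ge0$. Then at most $n^{2m}$ such programs yield fares $T'$ with*
$$f(T')\ge\Bigl(1-\frac{2\bar\alpha^2\,\mathrm{TV}(\psi)}{\alpha_{\rm med}\,m^2}\Bigr)f^* ,$$
*where $\mathrm{TV}(\psi)$ is the total variation of $\psi$ on $(0,\bar\alpha)$ and $\alpha_{\rm med}$ is a median VOT.*

**Proof.** Let $\mu$ be a finite measure on an interval of length $\lambda$. Take as nodes $m+1$ equally spaced points, including the endpoints, and the $m-1$ quantiles of $\mu$ of orders $j/m$. Each open gap between consecutive nodes has length at most $\lambda/m$ and mass at most $|\mu|/m$.

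Let $I$ denote linear interpolation at these nodes, and let $\chi$ be concave with slopes in a range of width $\Delta$. On a gap, $\chi-I\chi$ is nonnegative and at most one quarter of the length of the gap times the drop in slope within it. Summing over the gaps gives
$$0\le\int(\chi-I\chi)\,d\mu\le\frac{|\mu|\lambda\Delta}{4m^2}. \tag{10}$$
Also, $\int I\chi\,d\mu$ is a fixed nonnegative combination of at most $2m$ values of $\chi$.

(i) Apply (10) to $\phi(T,\cdot)$ on $[0,\bar\alpha]$ with $\mu=\nu$. Apply it also to $-\hat u(T,\cdot)$ on $[G_n,G_1]$, with mass $M_k$ at $G_k$; this function is concave with slopes in $[0,\bar\alpha]$. In both cases $\lambda\Delta=\bar\alpha(G_1-G_n)$.

Let $P'$ be obtained from (5) by replacing $\phi$ and $\hat u$ with their interpolants. Then $P-P'$ takes its values in a fixed interval whose length is the stated error. By Theorem 3.1(iv), $P'$ is the minimum of at most $n^{2m}(n^2)^{2m}$ affine functions. The corresponding programs (9) maximize $f+P-P'$, and any maximizer has the required revenue.

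(ii) Now $X=\{n\}$, and $\nu=\alpha\,|d\psi|$ is a corrector. Choose the nodes for $\mu=|d\psi|$, and obtain $P'$ by interpolating only the integrand in (5). Since $\bar\alpha$ is a node, $P'$ is the minimum of at most $n^{2m}$ affine functions. By (2),
$$P(T)-P'(T)=\sum_{k<n}g_k\,e(\beta_k),\qquad e(\beta)=\int\bigl[I(\cdot-\beta)^+-(\cdot-\beta)^+\bigr]d\nu\ \ge 0 .$$
The function $e$ vanishes at the nodes. If $\beta$ lies in a gap $(t,t')$, the integrand vanishes outside that gap and is at most $\beta-t$ inside. Since $(\beta-t)t'\le\beta(t'-t)$,
$$e(\beta)\le(\beta-t)\,t'\,\frac{\mathrm{TV}(\psi)}m\le\beta\,\frac{\bar\alpha\,\mathrm{TV}(\psi)}{m^2}.$$

Let $p$ be the path with $\beta_{p-1}<\beta_p=\bar\alpha$. As $u_1=0$, we have $\sum_{k<p}g_k\beta_k=u_p=\tau_p(T)$. Therefore
$$0\le P(T)-P'(T)\le\frac{\bar\alpha\,\mathrm{TV}(\psi)}{m^2}\,\tau_p(T).$$
Put $\sigma=\alpha_{\rm med}/\bar\alpha$. Under the fares $\sigma T$, customer $\alpha$ ranks the paths as a customer with VOT $\alpha/\sigma$ does under $T$. By single crossing, every customer above the median pays at least $\sigma\tau_p(T)$. Hence $\tau_p(T)\le2f^*/\sigma$ for all $T\ge0$, and a maximizer of $f+P-P'$ satisfies the claim. $\square$

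## 6. The limits of piecewise optimization

In this section $\psi$ is uniform and the fares are subject only to $T\ge0$. A *concave cover* is a family of convex sets that covers $\{T\ge0\}$, with $f$ concave on each of them.

**Theorem 6.1**

*(i) For any data $(c,G,\bar\alpha)$ with $r$ corners, there is a network with these data in which every concave cover has at least $2^{\lceil r/2\rceil}$ members.*

*(ii) For all $r,m\ge1$, there is a network with $n=(2r-1)m+r+1$ paths and $r$ corners in which every concave cover has at least $m^{2r-1}$ members. In this network, path 1 avoids the leader's legs, path $n$ is a corner, and at least $2^{n-1}$ market structures occur on open sets of fares.*

**Proof.** (i) Let each path consist of its own leader leg and its own competitor leg. Choose a set $Y$ of $\lceil r/2\rceil$ corners of the same parity. Choose $v\in U$ such that $\beta_{k-1}(v)=\beta_k(v)$ exactly for $k\in Y$. Adding a constant to all coordinates, we may assume $v>c$.

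Consider the fares with $D=v+x$, where $x$ vanishes outside $Y$ and $|x_k|\le\varepsilon$. For small $\varepsilon$, we claim that $u=v+\min(x,0)$.

This vector lies in $U$, because lowering $v_k$ for $k\in Y$ preserves $\beta_{k-1}\le\beta_k$, and the other inequalities are strict at $v$. For $k\in Y$, the inequality $\beta_{k-1}(w)\le\beta_k(w)$ bounds $w_k$ above by a nondecreasing function of the neighbouring coordinates, and this bound is tight at $v$. Those neighbours are not in $Y$. So every $w\in U$ with $w\le D$ satisfies $w_k\le v_k$, and the claim follows from Theorem 3.1(i).

By (8), $f$ is the sum of a differentiable function and $\bar\alpha^{-1}\sum_{k\in Y}\kappa_k(-x_k)^+$. Along the segment joining two distinct vertices of the cube $[-\varepsilon,\varepsilon]^Y$, the derivative of $f$ jumps upward at the midpoint. No member of a concave cover can therefore contain two vertices.

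(ii) After path 1, place groups $J_1,\dots,J_{2r-1}$ of $m$ paths each, and insert one further path immediately after each odd-numbered group. Let $X$ be the set of these $r$ further paths; the last one is path $n$. Set
$$\bar\alpha=r,\qquad G_k=n+1-k,\qquad c_1=0,\qquad c_{k+1}-c_k=|X\cap\{1,\dots,k\}| .$$
Then $\kappa_k=1$ on $X$ and $\kappa_k=0$ elsewhere. The paths are disjoint, and each path other than 1 has its own leader leg.

Choose $v$ with $v_1=0$ and $r-1<\beta_1(v)<\dots<\beta_{n-1}(v)<r$, so that $v_k>c_k$ for $k\ge2$. For a set $S$ of paths containing 1, define $T^S>0$ by $D_k=v_k$ for $k\in S$ and $D_k=rn+1$ otherwise. Near $T^S$, the paths of $S$ are strongly undominated and the others are dominated. This gives $2^{n-1}$ market structures.

Now keep only the $m^{2r-1}$ sets $S$ made of path 1 and one path from each group. Near $T^S$, the effective fare of a corner $k<n$ is the linear interpolation between the fares of its two neighbours in $S$. The effective fare $u_n$ is a constant plus the fare of the last path of $S$. Thus the gradients $\nabla u_k(T^S)$, $k\in X$, determine $S$.

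Suppose that $f$ is concave on the segment $[T^S,T^{S'}]$. By (8), a kink of any $u_k$, $k\in X$, along this segment would make the derivative of $f$ jump upward. So these functions are affine on the segment. The tangent affine function of $u_k$ at $T^S$ then majorizes $u_k$ and also touches it at $T^{S'}$, whence $\nabla u_k(T^S)=\nabla u_k(T^{S'})$. It follows that $S=S'$. $\square$

For fixed $r$, part (ii) matches the bound $n^{2r-1}$ of Theorem 5.1 up to a constant factor. For $r=1$, it exhibits $2^{n-1}$ market structures that merge into at most $n$ concave pieces.

We next bound the running time of arbitrary algorithms, using unit-demand envy-free pricing (Guruswami et al. 2005) as an intermediate problem. There are $r$ buyers. Buyer $j$ has a positive integer weight $w_j$ and a nonempty set $I_j$ of items, to which it attaches distinct positive integer values $V_{ji}\le\bar V$. Buying nothing is option $0$, with $V_{j0}=T_0=0$. At prices $T\ge0$, each buyer selects an option maximizing $V_{ji}-T_i$, and ties go to the higher price. Let $\pi(T)$ be the weighted sum of payments, and $\pi^*$ its supremum.

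**Lemma 6.1** *From such an instance one can build, in polynomial time, an instance of (1) with uniform density, $\sum_j(|I_j|+1)$ paths, at most one leader leg per path and exactly $r$ corners, such that $|\bar\alpha f^*-\pi^*|\le1/4$.*

**Proof.** Let $a_0=0$, $a_j=w_1+\dots+w_j$ and $\bar\alpha=a_r$. Set
$$\delta=\frac1{8\bar\alpha^2\bar V},\quad \zeta=\frac1{32r\bar V},\quad \Lambda=\frac{3\bar V}{\zeta},\quad b_1=\bar V,\quad b_{j+1}=b_j+\Lambda a_j .$$
For each item $i$, a leader leg of duration 1 joins the origin to a hub $i$. For each $j$ and each $i\in I_j$, a competitor's leg joins hub $i$ to the destination. For each $j$, there is also a direct competitor's leg, which represents option $0$. Parallel legs may be subdivided. The data are chosen so that the resulting path $(j,i)$ has
$$c=b_j-V_{ji},\qquad G=\Lambda(r+1-j)-\delta V_{ji}.$$

In order of decreasing duration, the paths form $r$ blocks, one per buyer, each with at least two paths. The slope $s_k$ equals $1/\delta$ inside a block and is negative between blocks. Hence the corners are exactly the last paths of the blocks.

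The cost of path $(j,i)$ to customer $\alpha$ is
$$\lambda_j(\alpha)-\bigl[(1+\delta\alpha)V_{ji}-T_i\bigr],\qquad \lambda_j(\alpha)=b_j+\Lambda(r+1-j)\alpha .$$
Let $\theta=1+\delta\bar\alpha\le2$. The bracket is at most $2\bar V$. It is nonnegative on a chosen path, by comparison with $(j,0)$, so every customer pays the leader at most $2\bar V$.

Let $\alpha\in[a_{j-1}+\zeta,a_j-\zeta]$. Since $\lambda_{l+1}(\alpha)-\lambda_l(\alpha)=\Lambda(a_l-\alpha)$ for every $l<r$, we have $\lambda_{j'}(\alpha)\ge\lambda_j(\alpha)+3\bar V$ for $j'\ne j$. This customer therefore chooses within block $j$, and behaves as buyer $j$ with values multiplied by $1+\delta\alpha\in(1,\theta)$. By single crossing, with $-V_{ji}$ in the role of duration, the payment lies between those of buyer $j$ for the multipliers $1$ and $\theta$.

The remaining customers form a set of length $2r\zeta$. Consequently
$$\pi(T)-2r\zeta\bar V\ \le\ \bar\alpha f(T)\ \le\ \theta\,\pi(T/\theta)+4r\zeta\bar V .$$
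We have $4r\zeta\bar V=1/8$, and $(\theta-1)\pi^*\le1/8$ because $\pi^*\le\bar\alpha\bar V$. Taking suprema proves the lemma. $\square$

We use the following known consequence of ETH: for some $\eta_0>0$, Subset Sum on $t$ numbers cannot be solved in time $2^{\eta_0t}$ times a polynomial in the input length. It follows from the sparsification lemma (Impagliazzo, Paturi and Zane 2001) and the textbook reduction from 3-SAT, which creates two numbers per variable and two per clause. The grouping of the numbers in the next proof is also a known device (see Pătraşcu and Williams 2010).

**Theorem 6.2** *Computing $f^*$ is NP-hard for one origin-destination pair with a uniform density, listed paths, and at most one leader leg per path. Under ETH, there is $\eta>0$ such that, for every sufficiently large fixed $r$, the instances of this kind with $r$ corners and input length $L$ cannot be solved in time $O(L^{\eta r})$.*

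**Proof.** Let $B\ge1$ be an integer, and let $Z_1,\dots,Z_m\subseteq\{0,\dots,B\}$ be nonempty. We encode the question whether $x_1+\dots+x_m=B$ for some $x_j\in Z_j$. Put $K=(m+2)^2B$.

Layer $j\le m$ contains one item $(j,x)$ for each $x\in Z_j$, and layer $m+1$ contains a single item. Buyers $1,\dots,m$ have weight 1, and buyer $m+1$ has weight 2. With $W_{jx}=jK+(m+1-j)x$, their values are as follows:

- buyer $j\le m$ values $(j,x)$ at $W_{jx}$;
- for $j<m$, buyer $j+1$ values $(j,x)$ at $W_{jx}+x$;
- buyer $m+1$ values $(m,x)$ at $W_{mx}+x-B$, and the last item at $(m+1)K$.

All values in layer $j$ lie in $[jK-B,\,jK+(m+1)B]$, and the values of each buyer are positive and distinct. Let $\pi_0=K\sum_{j\le m}j+2(m+1)K$.

If some buyer $j$ does not buy from layer $j$, the revenue is at most
$$\pi_0-K+(m+2)(m+1)B<\pi_0 .$$
Otherwise, let buyer $j\le m$ buy $(j,x_j)$, and let $z_j\ge0$ be the surplus of buyer $j$. Each buyer after the first could take the item of the preceding buyer. Hence $z_{j+1}\ge z_j+x_j$ for $j<m$, and $z_{m+1}\ge z_m+x_m-B$. With $\Sigma=\sum_jx_j$, this gives $z_j\ge\sum_{i<j}x_i$ for $j\le m$, and $z_{m+1}\ge(\Sigma-B)^+$. The revenue is therefore
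$$\pi_0+\sum_{j\le m}\bigl[(m+1-j)x_j-z_j\bigr]-2z_{m+1}\ \le\ \pi_0+\Sigma-2(\Sigma-B)^+=\pi_0+B-|\Sigma-B| .$$
Thus $\pi^*\le\pi_0+B-1$ when the answer is negative.

If $\sum_jx_j=B$, price $(j,x_j)$ at $W_{jx_j}-\sum_{i<j}x_i$, the last item at $(m+1)K$, and all other items prohibitively. Each buyer is then indifferent between the item of its own layer and its best alternative, and takes the former, which is dearer. The revenue is $\pi_0+B$.

By Lemma 6.1, the value $f^*$ of an instance with $r=m+1$ corners separates the two cases. Taking sets $Z_j$ of the form $\{0,x\}$ reduces Subset Sum to (1), which proves NP-hardness.

For the second claim, fix $r$ with $m=r-1\ge1/\eta_0$. Split the $t$ numbers of a Subset Sum instance into $m$ groups of size at most $\lceil t/m\rceil$. Let $Z_j$ consist of the subset sums of group $j$ that do not exceed $B$. Up to polynomial factors, the resulting instance has length at most $2^{t/m}$ and is built in that time. An $O(L^{\eta r})$ algorithm with $\eta=\eta_0/2$ would then solve Subset Sum in time $2^{\eta_0t}$ times a polynomial, since $r/m\le2$. This contradicts ETH. $\square$

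## 7. The Montreal–Shanghai market revisited

In the example of Section 2,
$$G=(36,26,18),\qquad c=(1320,720,0),\qquad (s_0,s_1,s_2,s_3)=(0,60,90,-90).$$
Hence $\kappa=(-60,-30,180)$, and only the fastest flight is a corner. With $\nu=0$ and $M_3=2$, Theorem 4.1 states that
$$f(T)+2\min\{2940,\ T_{MV}+1440,\ T_{MV}+T_{VS}\}$$
is concave on the entire plane.

The seven regions $\Lambda_0,\dots,\Lambda_6$ of Marcotte, Savard and Zhu merge into three pieces.

| Flight of the customer $\alpha=90$ | Piece on which $f$ is concave |
|---|---|
| 1 | $\Lambda_6$ |
| 2 | $\Lambda_1\cup\Lambda_2$ |
| 3 | $\Lambda_0\cup\Lambda_3\cup\Lambda_4\cup\Lambda_5$ |

The best of the three programs (9) is the third. It has a solution with $v_1=1320$ and $\beta_1=\beta_2=25/3$, which is attained by all nonnegative fares with $T_{MV}+T_{VS}=1470$ and $T_{MV}\ge2050/3$. The revenue per passenger is $1470\cdot49/54\approx1333.9$, in agreement with their enumeration.

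## 8. Conclusion

The number of market structures can greatly overstate the difficulty of this pricing problem. For one market with listed paths and a uniform VOT, the difficulty is governed by the number $r$ of corners. At most $n^{2r}$ quadratic programs suffice, and an exponent linear in $r$ is unavoidable under ETH.

Two extensions are immediate. With several origin-destination pairs, the corrections (5) add up, weighted by demand, and the numbers $N$ multiply. Theorem 5.1 therefore remains polynomial when $q$, $r$ and the number of pairs are fixed. Also, Theorems 3.1, 4.1 and 5.1 use only that $D_k$ is affine and that the leader's margin on path $k$ is $D_k-c_k$. They continue to hold when operating costs per passenger are included in $c_k$.

Our lower bounds concern the corners only. We have not shown that the dependence on the number $q$ of jumps, or on the accuracy in Theorem 5.2, is best possible.

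## References

- Guruswami, V., J.D. Hartline, A.R. Karlin, D. Kempe, C. Kenyon, F. McSherry. 2005. On profit-maximizing envy-free pricing. *Proceedings of SODA* 1164–1173.
- Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** 512–530.
- Jacquet, Q., W. van Ackooij, C. Alasseur, S. Gaubert. 2024. Quadratic regularization of bilevel pricing problems and application to electricity retail markets. *European Journal of Operational Research* **313** 841–857.
- Johnson, J.P., D.P. Myatt. 2006. Multiproduct Cournot oligopoly. *RAND Journal of Economics* **37** 583–601.
- Kozlov, M.K., S.P. Tarasov, L.G. Khachiyan. 1979. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady* **20** 1108–1111.
- Labbé, M., P. Marcotte, G. Savard. 1998. A bilevel model of taxation and its application to optimal highway pricing. *Management Science* **44** 1608–1622.
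- Marcotte, P., G. Savard, A. Schoeb. 2013. A hybrid approach to the solution of a pricing model with continuous demand segmentation. *EURO Journal on Computational Optimization* **1** 117–142.
- Marcotte, P., G. Savard, D. Zhu. 2009. Mathematical structure of a bilevel strategic pricing model. *European Journal of Operational Research* **193** 552–566.
- McCann, R.J., K.S. Zhang. 2019. On concavity of the monopolist's problem facing consumers with nonlinear price preferences. *Communications on Pure and Applied Mathematics* **72** 1386–1423.
- Mussa, M., S. Rosen. 1978. Monopoly and product quality. *Journal of Economic Theory* **18** 301–317.
- Pătraşcu, M., R. Williams. 2010. On the possibility of faster SAT algorithms. *Proceedings of SODA* 1065–1075.
- Pham Dinh, T., H.A. Le Thi. 1997. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Mathematica Vietnamica* **22** 289–355.
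- Roch, S., G. Savard, P. Marcotte. 2005. An approximation algorithm for Stackelberg network pricing. *Networks* **46** 57–67.
- Rochet, J.-C., P. Choné. 1998. Ironing, sweeping, and multidimensional screening. *Econometrica* **66** 783–826.
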